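\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}

\title{Exact orders of $\mathcal{C}^k$-approximation with rational neural networks of fixed depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well rational neural networks of width $N$, fixed depth $L$ and degree $m$, in the sense of Holler and Morina, approximate $\beta$-H\"older functions of $d$ variables in the $\cC^k$-norms, $k<\beta$. For $m\geq\max(2,(L-1)d)$ the worst-case error has the exact order $(N^{L-1}m^L)^{-(\beta-k)}$. With the same width, depth and degree $N^\epsilon$, this improves the known $\cC^1$-rate $N^{-(\beta-1)}$ to $N^{-(L-1+L\epsilon)(\beta-1)}$. We also find the exact order, logarithms included, for every smaller degree $m\geq2$, apart from two cases at depth three in which a logarithmic gap remains. In one range of degrees, the presence of a logarithm depends on the parity of $m$.
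\end{abstract}

\section{Introduction}
Once a neural network architecture is known to be universal, the next question is which accuracy a given size can buy. For networks that alternate affine maps with a scalar activation, much is known. Shallow networks with $N$ smooth non-polynomial neurons approximate functions of smoothness $\beta$ in $d$ variables at the rate $N^{-\beta/d}$ \cite{mhaskar}. ReLU networks of width $N$ and depth $L$ reach $(N^2L^2\log N)^{-\beta/d}$ for $\beta\leq1$ \cite{shen}; see \cite{phase,nagler} for higher smoothness and \cite{liu} for smooth activations at constant depth. Derivatives are included in \cite{belomestny} for the ReQU activation and in \cite{yanghe} for a large class of activations. The latter work obtains the rate $(NL)^{-2(\beta-k)/d}$, up to logarithms, for derivatives of order $k$.

Rational activations were related to ReLU networks by Telgarsky \cite{telgarsky}. Boull\'e, Nakatsukasa and Townsend \cite{boulle} reach the uniform error $\varepsilon$ with rational networks of size $\mathcal{O}(\varepsilon^{-d/\beta}\log\log(1/\varepsilon))$ and slowly growing depth, and Tang and Townsend \cite{tang} compare rational with other smooth activations. The work closest to ours is that of Holler and Morina \cite{hm}, in which a neuron is a multivariate rational function of the preceding layer with a positive denominator. Their main theorem gives, for $\beta>2$ and $\epsilon>0$, the $\cC^1$-error
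\begin{equation}\label{eq:old}
\mathcal{O}(N^{-(\beta-1)})\quad\text{with width }\mathcal{O}(N),\text{ depth }\lfloor\beta\rfloor+2\text{ and degree }\mathcal{O}(N^\epsilon).
\end{equation}
They name lower degrees and higher derivatives as open directions. We are not aware of a later improvement of \eqref{eq:old} for this architecture in general dimension, or of a matching lower bound. The theory of scalar activations does not settle the question, since at fixed depth those networks have only $\mathcal{O}(N^2)$ parameters.

The proof of \eqref{eq:old} imitates a spline. We proceed differently and use that a sum of $N$ fractions with different denominators multiplies the degree by $N$, in every hidden layer. This lets a network reproduce all polynomials of a very high degree. In several regimes a further logarithm can be gained by storing information in the places where the denominators are small.

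\paragraph{Contributions.} Theorem \ref{thm:main} gives the order of the worst-case $\cC^k$-error for all $\beta>0$, all integers $0\leq k<\beta$, every fixed depth $L\geq2$ and all degrees $m\geq2$. Upper and lower bounds agree up to constants, except for a logarithmic gap when $L=3$ and either $m=2\leq d$ or $(m,d)=(3,2)$. In particular, the networks of \eqref{eq:old} attain an exponent that is more than $\lfloor\beta\rfloor+1$ times as large, and the new exponent is optimal. The rate \eqref{eq:old} itself needs only depth $3$ and degree $\max(2,d-1)$, and no smaller degree attains it at any fixed depth. As in \cite{hm}, the size of the coefficients is not restricted.

\paragraph{Structure of the paper.} Section \ref{sec:aux} contains the results that do not involve networks. The main theorem is stated and proved in Subsection \ref{subsec:main}, and Subsection \ref{subsec:cons} compares it with earlier rates.

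\section{Auxiliary results}\label{sec:aux}
Fix $\beta>0$ and write $\beta=s+\delta$ with $s\in\N_0$ and $0<\delta\leq1$. The norm $\|u\|_{\cH^\beta}$ is the maximum of $\|u\|_{\cC^s}$ and the $\delta$-H\"older constants of the derivatives of order $s$. Throughout, $k$ is an integer with $0\leq k\leq s$. We write $\Pi_\nu$ for the polynomials on $\R^d$ of total degree at most $\nu$. A trigonometric polynomial of period $B$ and degree at most $t$ is a linear combination of the functions $e^{2\pi\ii\alpha\cdot y/B}$ with $\alpha\in\Z^d$, $|\alpha|_1\leq t$. Periodicity refers to each variable, and $\dist$ to the maximum norm. The constants in $\lesssim$, $\asymp$ and $\mathcal{O}$ depend only on $\beta$, the dimensions and quantities declared to be fixed.

We begin with classical estimates of Jackson type, in the form in which they will be used.

\begin{lemma}\label{lem:jackson}
Let $\|u\|_{\cH^\beta(\R^d)}\leq1$, $t\geq1$ and $\nu\in\N$.
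\begin{enumerate}
\item[(i)] We have $\|u\|_{\cC^k}\lesssim t^k\|u\|_{\cC^0}+t^{k-\beta}$.
\item[(ii)] If $u$ is $2\pi$-periodic, there is a real trigonometric polynomial $g$ of period $2\pi$ and degree at most $t$ with $\|u-g\|_{\cC^s}\lesssim t^{-\delta}$.
\item[(iii)] There is $P\in\Pi_\nu$ with $\|u-P\|_{\cH^\beta([-2,2]^d)}\lesssim1$ and $\|u-P\|_{\cC^k([-2,2]^d)}\lesssim\nu^{k-\beta}$ for all $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho$ be a Schwartz function whose Fourier transform is real, even in each variable, equal to $1$ near $0$ and supported in the $\ell^1$-unit ball. Put $\rho_t=t^d\rho(t\,\cdot)$. As $\rho$ has integral $1$ and vanishing higher moments, Taylor's formula gives
\[
\|u-\rho_t*u\|_{\cC^k}\lesssim t^{k-\beta}.
\]
Moreover, $\|\rho_t*u\|_{\cC^k}\lesssim t^k\|u\|_{\cC^0}$ and $\|\rho_t*u\|_{\cH^\beta}\lesssim1$. This proves (i) and (ii). For (iii), apply these estimates to $F(\vartheta)=u(3\cos\vartheta_1,\dots,3\cos\vartheta_d)$. The trigonometric polynomial $\rho_\nu*F$ is even in each variable, so it equals $P(3\cos\vartheta_1,\dots,3\cos\vartheta_d)$ with $P\in\Pi_\nu$. The estimates carry over because $x\mapsto\arccos(x/3)$ is smooth on $[-2,2]$.
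\end{proof}

The next lemma is the classical ridge decomposition of polynomials if $r=1$. Decompositions into $r$-variate ridge polynomials are studied in \cite{geuchen}. We need in addition that all the $r$-dimensional subspaces are spanned by vectors from one small set.

\begin{lemma}\label{lem:ridge}
Let $1\leq r\leq d'$ and $\nu\in\N$. There is a set $\mathcal{A}\subset\R^{d'}$ of $\mathcal{O}(\nu^{d'/r-1})$ vectors such that every polynomial of degree at most $\nu$ in $z\in\R^{d'}$ is a polynomial of degree at most $r$ in the functions $(a\cdot z)^j$, $a\in\mathcal{A}$, $1\leq j\leq\nu$.
\end{lemma}
\begin{proof}
Let $b=\lceil(\nu+1)^{1/r}\rceil$ and $I=\{0,\dots,b-1\}^{d'-r}$. With $e_1,\dots,e_r$ the unit vectors of $\R^r$, let $\mathcal{A}$ consist of the vectors $(e_i,b^{i-1}\alpha)$, $1\leq i\leq r$, $\alpha\in I$. By the multinomial theorem, $(\zeta\cdot z)^j$ has the required form for $j\leq\nu$ and
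\begin{equation}\label{eq:zeta}
\zeta=\Big(t,\sum_{i=1}^rt_ib^{i-1}\alpha_i\Big),\qquad t\in\R^r,\quad\alpha_1,\dots,\alpha_r\in I.
\end{equation}
We claim that these powers span the homogeneous polynomials of degree $j$. Let $\lambda$ be a linear functional on that space which annihilates them. Then
\[
F(\zeta)=\lambda\big((\zeta\cdot z)^j\big)=\sum_{|\gamma|=j}\frac{j!}{\gamma!}\lambda(z^\gamma)\zeta^\gamma
\]
vanishes at all points \eqref{eq:zeta}. For $t=(1,\dots,1)$, the second components in \eqref{eq:zeta} form the grid $\{0,\dots,b^r-1\}^{d'-r}$. Evaluation on this grid is injective on polynomials of degree at most $\nu$, and injectivity persists under small perturbations of the points. Hence $F(t,\cdot)=0$ for all $t$ in an open set. It follows that $F=0$ and $\lambda=0$.
\end{proof}

The following two lemmas produce the logarithmic gain. Put $\eta=1/(200d)$ and let $n,G\in\N$. A nonempty $nG$-periodic set $X\subset\R^d$ is called \emph{admissible} if, for some $y_0$, the cubes $y_0+Gb+[-\eta G,\eta G]^d$, $b\in\Z^d$, cover $X$ and each of them contains at most one point of $X$.

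\begin{lemma}\label{lem:zeros}
For every admissible $X$ there is a trigonometric polynomial $U:\R^d\to\mathbb{C}^{d+1}$ of period $nG$ and degree at most $dn$ such that $U=0$ on $X$,
\[
|U(y)|\gtrsim\min(G,\dist(y,X))\quad\text{and}\quad|\partial^\gamma U(y)|\lesssim1\qquad(y\in\R^d,\ 1\leq|\gamma|\leq s+1).
\]
\end{lemma}
\begin{proof}
We may assume $y_0=0$. Let $\xi_b$ be the point of $X$ in the cube with centre $Gb$, and put $\xi_b=Gb$ if there is none. The Fej\'er kernel
\[
F(y)=\prod_{t=1}^d\left(\frac{\sin(\pi y_t/G)}{n\sin(\pi y_t/(nG))}\right)^2
\]
has period $nG$ and degree less than $n$ in each variable. It satisfies $F\geq0$, $F(0)=1$ and $\sum_bF(\cdot-Gb)=1$, where $b$ runs through $\{0,\dots,n-1\}^d$. For trigonometric polynomials $V$ of this period and of degree at most $n$ in each variable, Bernstein's inequality reads
\begin{equation}\label{eq:bernstein}
\|\partial_tV\|_{\cC^0}\leq2\pi G^{-1}\|V\|_{\cC^0}.
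\end{equation}
The stochastic matrix $(F(\xi_b-Gb'))_{b,b'}$ therefore has diagonal entries at least $1-2\pi d\eta\geq3/4$, so it has an inverse of $\ell^\infty$-operator norm at most $2$. Consequently, any periodic data $(a_b)$ at the points $(\xi_b)$ are interpolated by a linear combination $V$ of the $F(\cdot-Gb)$ with $\|V\|_{\cC^0}\leq2\max_b|a_b|$.

For $1\leq t\leq d$ let $E_t(y)=G(e^{2\pi\ii y_t/G}-1)$, let $V_t$ interpolate $E_t$, and set $U_t=E_t-V_t$. Since $|E_t(\xi_b)|\leq2\pi\eta G$, we have $\|V_t\|_{\cC^0}\leq4\pi\eta G$. Let $U_0$ interpolate the value $0$ if $\xi_b\in X$ and the value $G$ otherwise. Then $U=(U_0,\dots,U_d)$ vanishes on $X$ and $|U|\lesssim G$. The bounds on the derivatives follow from \eqref{eq:bernstein}.

Given $y$, choose $b\in\Z^d$ with $|y-Gb|_\infty\leq G/2$, so that $h=|y-\xi_b|_\infty\leq3G/4$. For a coordinate $t$ attaining this maximum, \eqref{eq:bernstein} gives
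\[
|U_t(y)|=|U_t(y)-U_t(\xi_b)|\geq2G\sin(\pi h/G)-8\pi^2d\eta h\geq h/2.
\]
If $\xi_b\in X$, then $h\geq\dist(y,X)$. Otherwise we also have $|U_0(y)|\geq G-4\pi dh$, and the two bounds together imply $|U(y)|\gtrsim G$.
\end{proof}

We now approximate a function on $(nG)^d$ unit cells by $\mathcal{O}(G^d)$ fractions. Each numerator repeats local patterns from a small codebook, and its denominator selects the cells in which they are used. Sharing a table of short patterns is Lupanov's idea from circuit complexity \cite{lupanov}; see \cite{gashkov} for circuits that approximate Lipschitz functions.

\begin{lemma}\label{lem:codebook}
Fix $j\in\N$. Let $G$ be a sufficiently large power of $3$ and $n=G^j$. Let $u:\R^d\to\R$ be $nG$-periodic with $\|u\|_{\cH^\beta}\leq1$. Then there are a power $B\leq G$ of $3$ and $\mathcal{O}(G^d)$ pairs of real trigonometric polynomials $(g_i,q_i)$ with
\[
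\Big\|u-\sum_i\frac{g_i}{q_i}\Big\|_{\cC^k(\R^d)}\lesssim(\log G)^{-(\beta-k)/d}\qquad\text{for all }k.
\]
Here $g_i$ has period $B$ and degree at most $\sqrt G$, while $q_i\geq1$ has period $nG$ and degree $\mathcal{O}(n)$.
\end{lemma}
\begin{proof}
Let $A$ be the largest power of $3$ with $A^{d+2\beta}\leq G^{\delta/4}$, and put $B=A^2$ and $S=\lfloor A^{1/4}\rfloor$. Then $B$ divides $G$, and both $A$ and $S$ exceed a fixed positive power of $G$.

\emph{Codebook.} Choose $\zeta\in\cC_c^\infty((-1,1)^d)$ with $\sum_{\xi\in\Z^d}\zeta(\cdot-\xi)=1$. The functions $u_\xi=\zeta\,u(\cdot+\xi)$ are uniformly bounded in $\cH^\beta$, and $u=\sum_\xi u_\xi(\cdot-\xi)$. By the theorem of Kolmogorov and Tikhomirov \cite[Theorem 2.7.1]{vdvw}, a bounded subset of $\cH^\beta([-1,1]^d)$ is covered by $\exp(\mathcal{O}(\varepsilon^{-d/\beta}))$ uniform balls of radius $\varepsilon$. After doubling the radius, their centres can be taken in the subset. We can thus select functions $w_c$, $c\in\Z/S\Z$, among the $u_\xi$, and an $nG$-periodic map $\xi\mapsto c(\xi)$, with $\|u_\xi-w_{c(\xi)}\|_{\cC^0}\lesssim(\log S)^{-\beta/d}$. Lemma \ref{lem:jackson}(i) with $t=(\log S)^{1/d}$ and the bounded overlap of the supports yield
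\begin{equation}\label{eq:quant}
\|u-u^*\|_{\cC^k}\lesssim(\log G)^{-(\beta-k)/d}\qquad\text{for}\quad u^*=\sum_\xi w_{c(\xi)}(\cdot-\xi).
\end{equation}

\emph{Partition of the cells.} Let $\tau:\Z^d\to\Z/S\Z$ be $B$-periodic, with independent uniformly distributed values on the classes modulo $B$. The \emph{colour} of $\xi\in\Z^d$ is the pair $(\xi\bmod A,\ c(\xi)-\tau(\xi))$, and a \emph{block} is a cube $Gb+[0,G)^d$ with $b\in\Z^d$. The number of points of a given colour in a given block is a sum of $A^d$ independent variables, one for each class modulo $B$ within the given class modulo $A$. Each takes values in $[0,(G/B)^d]$ and has mean $(G/B)^d/S$. By Hoeffding's inequality, the sum exceeds twice its mean, that is $2(G/A)^d/S$, with probability at most
\[
\exp(-2A^d/S^2)\leq\exp(-2\sqrt A).
\]
Up to periodicity there are only $n^dA^dS=G^{\mathcal{O}(1)}$ pairs of a block and a colour. For large $G$ we can therefore fix $\tau$ such that this happens for none of them.

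Number the points of each colour within each block, in an $nG$-periodic way, and cut each block into $\eta^{-d}$ half-open cubes of side $\eta G$. Group together the points that have the same colour, the same number and the same position of their small cube within the block. This partitions $\Z^d$ into at most
\[
A^dS\cdot2(G/A)^dS^{-1}\cdot\eta^{-d}=\mathcal{O}(G^d)
\]
admissible sets $X_i$, each of a single colour $(a_i,c_i)$.

\emph{Denominators.} Take $U_i$ from Lemma \ref{lem:zeros} for $X_i$, and a constant integer $J>s$ with $A^{J-s}\geq G^{d+1}$. With the Euclidean norm, put
\[
q_i=1+(|U_i|^2/A)^J,\qquad\psi_i=1/q_i=\Psi(U_i/\sqrt A),\qquad\Psi(v)=(1+|v|^{2J})^{-1}.
\]
The derivatives of $\Psi$ up to order $s$ are $\mathcal{O}((1+|v|)^{-2J})$, and those of $\Psi-1$ are $\mathcal{O}(|v|^{2J-s})$ for $|v|\leq1$. By Lemma \ref{lem:zeros}, $|U_i|/\sqrt A\lesssim A^{-1/2}$ within distance $1$ of $X_i$, and $|U_i|/\sqrt A\gtrsim A^{1/2}$ at distance at least $A/2$. For $|\gamma|\leq s$, the chain rule thus gives $|\partial^\gamma\psi_i|\lesssim1$ everywhere and
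\begin{equation}\label{eq:cutoff}
\begin{aligned}
|\partial^\gamma(\psi_i-1)(y)|&\lesssim G^{-d-1}&&\text{if }\dist(y,X_i)\leq1,\\
|\partial^\gamma\psi_i(y)|&\lesssim G^{-d-1}&&\text{if }\dist(y,X_i)\geq A/2.
\end{aligned}
\end{equation}
The $X_i$ are disjoint subsets of $\Z^d$, so only $\mathcal{O}(A^d)$ of them come within distance $A/2$ of a given point. Hence
\begin{equation}\label{eq:overlap}
\sum_i|\partial^\gamma\psi_i(y)|\lesssim A^d\qquad(y\in\R^d,\ |\gamma|\leq s).
\end{equation}

\emph{Numerators.} The function
\[
h_i=\sum_{\xi\equiv a_i\ (\mathrm{mod}\ A)}w_{c_i+\tau(\xi)}(\cdot-\xi)
\]
is $B$-periodic and satisfies $\|h_i\|_{\cH^\beta}\lesssim1$. Let $h_i^*$ be the part of this sum with $\xi\in X_i$. By the definition of the colours, $\sum_ih_i^*=u^*$. All other $\xi$ in the sum have distance at least $A$ from $X_i$, so \eqref{eq:cutoff} implies $\|h_i\psi_i-h_i^*\|_{\cC^s}\lesssim G^{-d-1}$. After rescaling, Lemma \ref{lem:jackson}(ii) provides $g_i$ of period $B$ and degree at most $\sqrt G$ with $\|h_i-g_i\|_{\cC^s}\lesssim B^\beta G^{-\delta/2}$. Using \eqref{eq:overlap}, we arrive at
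\[
\Big\|u^*-\sum_ig_i\psi_i\Big\|_{\cC^s}\lesssim G^{-1}+A^{d+2\beta}G^{-\delta/2}\lesssim G^{-\delta/4}.
\]
Together with \eqref{eq:quant}, this proves the lemma.
\end{proof}

Lower bounds for families that depend algebraically on parameters are usually derived by counting sign patterns \cite{warren,goldberg}. To identify the logarithms we need a version with two groups of parameters of very different degrees. Its proof combines the rank bound for perturbed identity matrices \cite{alon} with a dimension count in the spirit of \cite{ronyai}.

\begin{lemma}\label{lem:rank}
Let $P_i,Q_i$, $1\leq i\leq M$, be polynomials on $\R^{T_1}\times\R^{T_2}$ of degree at most $\Delta_1\in\N$ in the first and at most $\Delta_2\in\N$ in the second group of variables. Suppose that for each $\sigma\in\{-1,1\}^M$ there is a point $\omega_\sigma$ at which $Q_i\neq0$ and $|P_i/Q_i-\sigma_i|\leq1/2$ for all $i$. Then
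\[
M\leq12\big(T_1\log(1+4\Delta_1)+T_2\log(1+4\Delta_2)\big).
\]
\end{lemma}
\begin{proof}
Consider the $2^M\times2^M$ matrix
\[
\Gamma_{\sigma\tau}=\prod_{i=1}^M\frac{(Q_i+\tau_iP_i)(\omega_\sigma)}{(Q_i+\sigma_iP_i)(\omega_\sigma)}.
\]
A factor equals $1$ if $\tau_i=\sigma_i$ and has modulus at most $1/3$ otherwise. So $\Gamma$ has trace $2^M$ and squared Frobenius norm at most $2^M(10/9)^M$. The trace is at most the sum of the singular values, and the Cauchy--Schwarz inequality gives $\operatorname{rank}\Gamma\geq(9/5)^M$.

Up to a scaling of the rows, each column lists the values of a polynomial of degrees at most $M\Delta_1$ and $M\Delta_2$. Using $\binom{a}{T}\leq t^{-T}(1+t)^a$ with $t=1/(4\Delta_l)$, we obtain
\[
\operatorname{rank}\Gamma\leq\prod_{l=1}^2\binom{T_l+M\Delta_l}{T_l}\leq e^{M/2}\prod_{l=1}^2(1+4\Delta_l)^{T_l}.
\]
The claim follows since $\log(9/5)-1/2>1/12$.
\end{proof}

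\section{Main result}
We first establish the approximation orders and then specialize them to the setting of \eqref{eq:old}.

\subsection{Higher order approximation by rational neural networks}\label{subsec:main}
Let $\cH^\beta_p([0,1]^d,H)$ be the set of maps $[0,1]^d\to\R^p$ whose components have $\cH^\beta$-norm at most $H$. The architecture is that of \cite{hm}, except that we allow zero numerators, which changes no approximation order.

\begin{definition}[Rational neural network]
A \emph{neuron} of degree at most $m$ on $\R^n$ is a quotient $P/Q$ of polynomials of total degree at most $m$ with $Q>0$ on $\R^n$. The class $\cN(N,L,m)$ consists of all compositions $\cR=\cR_L\circ\dots\circ\cR_1$ in which the components of $\cR_l:\R^{n_{l-1}}\to\R^{n_l}$ are such neurons, $n_0=d$, $n_L=p$ and $n_l\leq N$ for all $l$.
\end{definition}

For integers $L,m\geq2$ define $\cD=\cD(N,L,m)$ by the following cases, exactly one of which applies:
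\[
\begin{array}{c|l|l}
&\text{range of the degree}&\cD(N,L,m)\\\hline
\text{(A)}&m\geq(L-1)d&(N^{L-1}m^L)^d\\
\text{(B)}&(L-2)d+1<m<(L-1)d&N^m\\
\text{(C)}&m=(L-2)d+1,\ d\geq2&N^m\log N\\
\text{(D)}&(L-3)d<m\leq(L-2)d,\ m\text{ odd or }d=1&N^{m+1}\\
\text{(E)}&(L-3)d<m\leq(L-2)d,\ m\text{ even and }d\geq2&N^{m+1}\log N\\
\text{(F)}&m\leq(L-3)d&N^{m+1}\log N
\end{array}
\]
We call $(L,m,d)$ \emph{exceptional} if $L=3$ and either $m=2\leq d$ or $(m,d)=(3,2)$. These are precisely the instances of (C) and (E) with $m<4$, and for them $\cD=N^3\log N$.

\begin{theorem}\label{thm:main}
Let $\beta>0$, $d,p\in\N$ and $L\geq2$. There are constants $c,C,N_0>0$, depending only on $\beta,d,p,L$, such that the following holds for all $m\geq2$, $N\geq N_0$ and $H>0$.
\begin{enumerate}
\item[(i)] If $(L,m,d)$ is not exceptional, then for every $f\in\cH^\beta_p([0,1]^d,H)$ there is $\cR\in\cN(N,L,m)$ with
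\[
\|f-\cR\|_{\cC^k([0,1]^d)}\leq CH\,\cD^{-(\beta-k)/d}\qquad\text{for all integers }0\leq k<\beta.
\]
In the exceptional cases this holds with $N^3$ in place of $\cD$.
\item[(ii)] In all cases, for every integer $0\leq k<\beta$ there is a smooth $f\in\cH^\beta_p([0,1]^d,H)$ with
\[
\|f-\cR\|_{\cC^k([0,1]^d)}\geq cH\,\cD^{-(\beta-k)/d}\qquad\text{for all }\cR\in\cN(N,L,m).
\]
\end{enumerate}
\end{theorem}

The constructions are easiest to describe up to limits. We call a smooth map $v$ on $\R^d$ \emph{available in layer $l$ at width $W$} if it is a limit in $\cC^s([0,1]^d)$ of affine images of maps $\cR_l\circ\dots\circ\cR_1$ whose layers have at most $W$ neurons of degree at most $m$. The input $x$ is available in layer $0$. Affine images and limits of available maps are available at the same width, and widths add when networks run in parallel.

A neuron composed with an affine map is again a neuron, and composition with a fixed smooth map is continuous in $\cC^s$. This gives two rules. First, if $v$ is available in layer $l$ and $r$ is a neuron, then $r\circ v$ is available in layer $l+1$ at the cost of one neuron in that layer. In particular, a scalar function is carried forward at this cost. Second, if $v$ is available in layer $L-1$ at width $N\geq d$, then every polynomial of degree at most $m$ in $v$ lies in the $\cC^s$-closure of $\cN(N,L,m)$ with $p=1$.

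We also use the angles $\theta_t(x)=2\arctan x_t$ and the maps
\[
z_M=(\cos M\theta_t,\ \sin M\theta_t)_{1\leq t\leq d}:\R^d\to\R^{2d},\qquad M\in\N.
\]
Part (i) of the next lemma rests on the well-known extraction of monomials by finite differences \cite{leshno,mhaskar}.

\begin{lemma}\label{lem:powers}
Let $m\geq2$ and $K,\mu,\nu\in\N$.
\begin{enumerate}
\item[(i)] If a scalar function $y$ is available in layer $l$ and $2\mu\leq m$, then $(y^\mu,y^{2\mu},\dots,y^{K\mu})$ is available in layer $l+1$ at the cost of $K$ neurons.
\item[(ii)] If $z:\R^d\to\R^{d'}$ is available in layer $l$ and $1\leq r\leq d'$, then all polynomials of degree at most $\nu$ in $z$ are polynomials of degree at most $r$ in one map that is available in layer $l+1$ at the cost of $\mathcal{O}(\nu^{d'/r})$ neurons.
\item[(iii)] If $l\geq1$ and $K,M$ are powers of $3$ with $M\leq K^l$, then $z_M$ is available in layer $l$ at width $2dK$.
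\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi(w)=\sum_a\phi_aw^a$ be analytic at $0$ with all $\phi_a\neq0$. Inverting a Vandermonde matrix, choose $c_{ai}$ with $\sum_{i=1}^Kc_{ai}i^b=\delta_{ab}$ for $1\leq a,b\leq K$. Then
\begin{equation}\label{eq:differences}
\frac{1}{\phi_a\varepsilon^a}\sum_{i=1}^Kc_{ai}\big(\phi(i\varepsilon w)-\phi_0\big)\longrightarrow w^a\qquad(\varepsilon\to0,\ 1\leq a\leq K)
\end{equation}
locally uniformly in $w\in\mathbb{C}$, and hence with all derivatives. For (i), take $\phi(w)=(1+w)/(1+w^2)$ and $w=y^\mu$. Each $\phi(i\varepsilon y^\mu)$ is a neuron of degree at most $2\mu$ in $y$. Part (ii) follows from Lemma \ref{lem:ridge} by applying (i) with $\mu=1$ to the functions $a\cdot z$.

For (iii), take $\phi(w)=1/(1-w)$ in \eqref{eq:differences}, with $w=\cos\theta_t=(1-x_t^2)/(1+x_t^2)$ or $w=\sin\theta_t=2x_t/(1+x_t^2)$. For small $\varepsilon$, $\phi(i\varepsilon w)$ is a neuron of degree at most $2$ in $x$. So the first $K$ powers of $\cos\theta_t$ and $\sin\theta_t$ are available in layer $1$. For odd $M'$, $\cos M'\vartheta$ and $\sin M'\vartheta$ are polynomials of degree $M'$ in $\cos\vartheta$ and in $\sin\vartheta$, respectively. Write $M=M_1\cdots M_l$ with odd $M_i\leq K$. Then $z_{M_1}$ is available in layer $1$, and (i) supplies one further factor in each subsequent layer.
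\end{proof}

To reach polynomials of high degree, we split exponents into digits, as in the evaluation scheme of Paterson and Stockmeyer \cite{paterson}. Write $m'=2\lfloor m/2\rfloor$. A positive polynomial has even degree, so $m'$ is the largest possible degree of the denominator of a neuron.

\begin{lemma}\label{lem:poly}
Fix integers $m\geq2$, $l\geq1$, $1\leq j\leq\min(m,ld)$ and $a\geq d$. For every integer $G\geq2$ there is a polynomial map $v$ such that $(v,|v|^2)$ is available in layer $l$ at width $\mathcal{O}(G^d)$ and the following holds.
\begin{enumerate}
\item[(i)] Every $P\in\Pi_{aG^j}$ is a polynomial of degree at most $j$ in $v$.
\item[(ii)] Every $P\in\Pi_{G^{j+1}}$ is a polynomial of degree at most $2$ in a map that is available in layer $l+1$ at width $\mathcal{O}(G^d)$.
\item[(iii)] Let $P,Q\in\Pi_{aG^j}$ with $Q>0$ on $\R^d$. Given $(v,|v|^2)$, the quotient $P/Q$ is available in layer $l+2$ at the cost of three further neurons. If $m'\geq\max(4,j)$, it is available in layer $l+1$ at the cost of one neuron.
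\end{enumerate}
\end{lemma}
\begin{proof}
Put $K=G^d$ and write $j=(l'-1)d+r$ with $1\leq r\leq d$, so that $l'\leq l$. In layer $i<l'$ we generate the powers $x_t^{bK^{i-1}}$, $1\leq b\leq K$, $1\leq t\leq d$, by Lemma \ref{lem:powers}(i). Thus $z=(x_t^{K^{l'-1}})_t$ is available in layer $l'-1$. In layer $l'$ we generate the $\mathcal{O}(K)$ powers of linear forms in $z$ from Lemma \ref{lem:ridge} with $d'=d$ and $\nu=aG^r$. Let $v$ list $x_1,\dots,x_d$ and all these powers, carried forward to layer $l$. Generating twice as many powers at each step, and the $x_t^2$ in layer $1$, makes the squares of all entries available as well. This gives $|v|^2$. In the natural order, each entry after the first $d$ is a linear combination of earlier entries or a product of two of them. Therefore
\begin{equation}\label{eq:relations}
v_i=\pi_i(v_1,\dots,v_{i-1})\quad\text{with}\quad\deg\pi_i\leq2\qquad(i>d).
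\end{equation}

(i) A monomial in $\Pi_{aG^j}$ can be written as $x^\alpha z^{\alpha'}$ with all $\alpha_t<K^{l'-1}$ and $|\alpha'|\leq aG^r$. Expanding the $\alpha_t$ in base $K$ writes $x^\alpha$ as a product of at most $(l'-1)d$ entries of $v$. By Lemma \ref{lem:ridge}, $z^{\alpha'}$ is a polynomial of degree at most $r$ in $v$.

(ii) Since $G^r\leq K$, the map $\tilde z=(z_t^{G^r})_t=(x_t^{G^j})_t$ is available in layer $l$ at width $\mathcal{O}(K)$. Write $P=\sum_{|\alpha|\leq G}P_\alpha\tilde z^\alpha$ with $P_\alpha\in\Pi_{dG^j}$. By (i), each of the $\mathcal{O}(K)$ polynomials $P_\alpha$ costs one neuron in layer $l+1$. By Lemma \ref{lem:powers}(ii) with $r=1$, all $\tilde z^\alpha$ together cost $\mathcal{O}(K)$ neurons in that layer.

(iii) By (i), $P$ and $Q$ are available in layer $l+1$. The first claim follows from $PQ/(Q^2+\varepsilon)\to P/Q$ as $\varepsilon\downarrow0$. For the second, write $P=\hat P(v)$ and $Q=\hat Q(v)$ with degrees at most $j$. The polynomial $\hat Q$ need not be positive outside $v(\R^d)$, so we modify it. In independent variables $(y,w)$, with $w$ scalar, put
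\begin{align*}
Z(y,w)&=(w-|y|^2)^2+\sum_{i>d}\big(y_i-\pi_i(y_1,\dots,y_{i-1})\big)^2,\\
Q_{\varepsilon,\Lambda}(y,w)&=\hat Q(y)+\varepsilon w^{m'}+\Lambda(1+|y|^2)^{(m'-4)/2}Z(y,w).
\end{align*}
Then $Q_{\varepsilon,\Lambda}$ is a polynomial of degree at most $m'$. We claim that for each $\varepsilon>0$ it is positive everywhere for some $\Lambda>0$.

Otherwise there are points $(y,w)$, indexed by $\Lambda\to\infty$, with $Q_{\varepsilon,\Lambda}(y,w)\leq0$. Since $\deg\hat Q\leq m'$, they satisfy
\[
\hat Q(y)\leq0,\qquad|w|\leq C_1(1+|y|),\qquad\Lambda Z(y,w)\leq C_1(1+|y|^2)^2,
\]
with $C_1$ independent of $\Lambda$. If $|y|\to\infty$ along a subsequence, then $Z\geq(|y|^2-w)^2\sim|y|^4$, which contradicts the last inequality. So the points accumulate at some $(y,w)$ with $Z(y,w)=0$ and $\hat Q(y)\leq0$. By \eqref{eq:relations}, $y=v(x)$ for $x=(y_1,\dots,y_d)$. Thus $\hat Q(y)=Q(x)>0$, a contradiction.

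Hence $\hat P/Q_{\varepsilon,\Lambda}$ is a neuron of degree at most $m$. Its value at $(v,|v|^2)$ is $P/(Q+\varepsilon|v|^{2m'})$, which tends to $P/Q$ in $\cC^s([0,1]^d)$ as $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove the upper bound in three steps and then turn to the lower bound. By scaling, $H=1$. We may also take $p=1$: for (i), run $p$ networks of width $\lfloor N/p\rfloor$ in parallel, and for (ii), consider one component. Outside case (A) we have $m<(L-1)d$, so constants may depend on $m$ there.

For (i), extend $f$ to $\R^d$ with $\|f\|_{\cH^\beta(\R^d)}\lesssim1$ by Whitney's theorem \cite[Chapter VI]{stein}. It suffices to find an approximant in the $\cC^s$-closure of $\cN(N,L,m)$.

\paragraph{Networks of large degree.} In case (A) put
\[
K=\lfloor N/(dL)\rfloor\geq2,\qquad\mu=\max\big(1,\lfloor m/(dL)\rfloor\big).
\]
Then $\mu\geq m/(2dL)$, $2\mu\leq m$ and $d(L\mu-1)\leq m$. For $\mu=1$, the last inequality is the assumption of case (A). Let $y_{t,l}=x_t^{(K\mu)^l}$. By Lemma \ref{lem:powers}(i), layer $l+1$ produces from $y_{t,l}$ the powers $y_{t,l}^{\mu},\dots,y_{t,l}^{K\mu}=y_{t,l+1}$. Carrying everything forward, $x$ and these powers for $0\leq l\leq L-2$ are available in layer $L-1$ at width $d(1+(L-1)K)\leq N$.

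Every integer $0\leq\alpha<\mu(K\mu)^{L-1}$ has an expansion
\[
\alpha=\sum_{l=0}^{L-1}a_l(K\mu)^l+\sum_{l=0}^{L-2}b_l\,\mu(K\mu)^l,\qquad0\leq a_l<\mu,\quad0\leq b_l<K.
\]
So $x_t^\alpha$ is a product of at most $L(\mu-1)+L-1=L\mu-1$ available functions. As $d(L\mu-1)\leq m$, the closure of $\cN(N,L,m)$ contains $\Pi_\nu$ for $\nu=\mu(K\mu)^{L-1}-1\gtrsim N^{L-1}m^L$. Lemma \ref{lem:jackson}(iii) gives the claim.

\paragraph{Networks of small degree.} All remaining constructions have width $\mathcal{O}(G^d)$. We let $G$ be a power of $3$ with $G^d\asymp N$ for which this width is at most $N$. In case (B), Lemma \ref{lem:poly}(i) with $l=L-1$ and $j=m$ shows that the closure contains $\Pi_{G^m}$, and Lemma \ref{lem:jackson}(iii) applies again.

In cases (C)--(F) we have $L\geq3$. Put
\[
j=\min(m,(L-2)d),\qquad n=G^j,\qquad\nu=nG,
\]
so that $\cD$ equals $N^{j+1}$ in case (D) and $N^{j+1}\log N$ otherwise. Take $P\in\Pi_\nu$ from Lemma \ref{lem:jackson}(iii) for $f$. By Lemma \ref{lem:poly}(ii) with $l=L-2$, $P$ is a polynomial of degree at most $2$ in a map available in layer $L-1$. Its error is $\mathcal{O}(N^{-(j+1)(\beta-k)/d})$. This settles case (D) and the exceptional cases, in which $j=2$.

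\paragraph{The logarithmic gain.} It remains to treat (F), and (C) and (E) with $m\geq4$. Let $\chi\in\cC_c^\infty((-2,2)^d)$ equal $1$ on $[0,1]^d$ and define the $\nu$-periodic function
\[
u(y)=\nu^\beta\,\big(\chi\cdot(f-P)\big)\big(\tan(\pi y_1/\nu),\dots,\tan(\pi y_d/\nu)\big),
\]
with the value $0$ where a tangent is infinite. The bounds of Lemma \ref{lem:jackson}(iii) give $\|u\|_{\cH^\beta}\lesssim1$. With $Y(x)=\nu\theta(x)/(2\pi)$ we have $f=P+\nu^{-\beta}u\circ Y$ on $[0,1]^d$. Apply Lemma \ref{lem:codebook} to $u$ and set
\[
F=P+\nu^{-\beta}\sum_i\frac{g_i\circ Y}{q_i\circ Y}.
\]
By the chain rule,
\[
\|f-F\|_{\cC^k([0,1]^d)}\lesssim\nu^{k-\beta}(\log G)^{-(\beta-k)/d}\asymp\cD^{-(\beta-k)/d}.
\]
We show that $F$ is a polynomial of degree at most $m$ in a map available in layer $L-1$ at width $\mathcal{O}(G^d)$.

Each $q_i\circ Y$ is a trigonometric polynomial in $\theta$ of period $2\pi$ and of degree at most some integer $n'=\mathcal{O}(n)$. Hence $1/(q_i\circ Y)=P_0/Q_i$ with $P_0=\prod_t(1+x_t^2)^{n'}$, where $P_0,Q_i\in\Pi_{2dn'}$ and $Q_i\geq P_0>0$ on $\R^d$. Each $g_i\circ Y$ is a polynomial of degree at most $\sqrt G$ in $z_{\nu/B}$. Since $\nu/B=n\cdot(G/B)$, it is also a polynomial of degree at most $G^{3/2}$ in $z_n$.

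\emph{Case (F).} Here $j=m\leq(L-3)d$. By the first part of Lemma \ref{lem:poly}(iii) with $l=L-3$, the $\mathcal{O}(G^d)$ quotients $P_0/Q_i$ are available in layer $L-1$. As $\nu/B\leq(G^d)^{L-2}$, the map $z_{\nu/B}$ is available in layer $L-2$ by Lemma \ref{lem:powers}(iii). Lemma \ref{lem:powers}(ii) with $d'=2d$ and $r=1$ makes all $g_i\circ Y$ available in layer $L-1$ at the cost of $\mathcal{O}((\sqrt G)^{2d})=\mathcal{O}(G^d)$ neurons. The output has degree at most $2$.

\emph{Cases (C) and (E) with $m\geq4$.} Here $d\geq2$ and $m'\geq\max(4,j)$. By the second part of Lemma \ref{lem:poly}(iii) with $l=L-2$, the quotients $P_0/Q_i$ are available in layer $L-1$. As $n\leq(G^d)^{L-2}$, the map $z_n$ is available in layer $L-2$. By Lemma \ref{lem:powers}(ii) with $d'=2d$ and $r=3$, all $g_i\circ Y$ are polynomials of degree at most $3$ in a map that costs $\mathcal{O}((G^{3/2})^{2d/3})=\mathcal{O}(G^d)$ neurons in layer $L-1$. The output has degree at most $4\leq m$. This completes the proof of (i).

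\paragraph{Lower bound.} We first parametrize the networks economically, assuming after padding that all hidden layers have $N$ neurons. Suppose the outputs of a layer are quotients $P_i/Q_i$ of polynomials in $x$. Insert them into a neuron of the next layer and multiply its numerator and denominator by $\prod_iQ_i^m$. Both become expressions
\begin{equation}\label{eq:clear}
\sum_{|\alpha|\leq m}c_\alpha\prod_{i=1}^NP_i^{\alpha_i}Q_i^{m-\alpha_i},
\end{equation}
and the denominator stays positive. By induction, the outputs of layer $l$ are quotients of polynomials in $x$ of degree at most $N^{l-1}m^l$.

To \emph{cut at layer $l$} means to take as parameters the coefficients of these polynomials together with the coefficients of all later neurons. Cutting at layer $0$ keeps the original parameters. By \eqref{eq:clear}, for fixed $x$ the value $\cR(x)$ is a quotient of polynomials in the parameters of degree at most $(Nm+1)^L$. We single out $T_1$ parameters in which the joint degree is $\mathcal{O}(1)$, and let $T_2$ be the number of the others.
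\begin{itemize}
\item In case (A), and in case (D) with $d=1$, cut at layer $L$. All degrees are $1$, so $T_1\lesssim(N^{L-1}m^L)^d$ and $T_2=0$. In the latter case $m+1=L-1$.
\item In cases (B) and (C), cut at layer $L-1$. The first group consists of the coefficients of the output neuron. Then $T_1\lesssim N^m$ and $T_2\lesssim N^{1+(L-2)d}$.
\item In case (D) with $m$ odd, cut at layer $L-2$. The first group consists of the coefficients of the output neuron and of the numerators in layer $L-1$. By \eqref{eq:clear}, their joint degree is at most $m+1$. The denominators in layer $L-1$ have degree at most $m'=m-1$. Thus $T_1\lesssim N^{m+1}$ and $T_2\lesssim N^m+N^{1+(L-3)d}\lesssim N^m$.
\item In cases (E) and (F), cut at layer $0$, with $T_1=0$ and $T_2\lesssim N^{m+1}$.
\end{itemize}
In every case
\begin{equation}\label{eq:count}
T_1+T_2\log N\lesssim\cD.
\end{equation}

We now use the usual test functions made of bumps (compare \cite{yarotsky}). For $J\in\N$ let $h=1/((k+1)J)$ and $x_i=i/J$, $i\in\{0,\dots,J-1\}^d$. Fix $\varphi\in\cC_c^\infty((-\frac12,\frac12)^d)$ with $\varphi(0)=1$. The supports in the following sum are disjoint, so for a small constant $c_0>0$ all functions
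\[
f_\sigma(x)=c_0h^\beta\sum_i\sigma_i\,\varphi\big((x-x_i)/h\big),\qquad\sigma_i\in\{-1,1\},
\]
have $\cH^\beta$-norm at most $1$. The normalized differences
\[
\lambda_i(g)=\frac{1}{c_0h^\beta}\sum_{a=0}^k(-1)^a\binom ka g(x_i+ahe_1)
\]
involve only points of $[0,1]^d$. They satisfy $\lambda_i(f_\sigma)=\sigma_i$ and $|\lambda_i(g)|\leq c_0^{-1}h^{k-\beta}\|g\|_{\cC^k}$.

Suppose that every $f_\sigma$ is within $\frac12c_0h^{\beta-k}$ of some $\cR_\sigma\in\cN(N,L,m)$ in $\cC^k$. Then $|\lambda_i(\cR_\sigma)-\sigma_i|\leq1/2$ for all $i$. Each $\lambda_i(\cR)$ is a quotient of polynomials in the parameters whose degrees are at most $k+1$ times those above. Lemma \ref{lem:rank} and \eqref{eq:count} give $J^d\leq C_2\cD$ with a constant $C_2$. For $J=\lfloor(C_2\cD)^{1/d}\rfloor+1$ the supposition is therefore false, and $h\asymp\cD^{-1/d}$. This proves (ii).
\end{proof}

\subsection{Consequences for first order approximation}\label{subsec:cons}
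Taking $k=1$, we can read off what the networks in \eqref{eq:old} are capable of, and what the rate in \eqref{eq:old} requires.

\begin{corollary}\label{cor:first}
Let $\beta>1$ and consider the worst-case $\cC^1$-error on $\cH^\beta_p([0,1]^d,H)$ of rational neural networks of width $N\to\infty$.
\begin{enumerate}
\item[(i)] For fixed $L\geq2$ and $\epsilon>0$ and degree $m\asymp N^\epsilon$, it has the exact order
\[
N^{-(L-1+L\epsilon)(\beta-1)}.
\]
\item[(ii)] It is $\mathcal{O}(N^{-(\beta-1)})$ for depth $2$ and degree $\max(2,d)$, and for depth $3$ and degree $\max(2,d-1)$. For a degree $m<\max(2,d-1)$, this rate fails at every fixed depth.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) and the statement on depth $2$ are case (A). The statement on depth $3$ follows by adding an identity layer if $d\leq2$, and from cases (D) and (E) if $d\geq3$; the bound $N^3$ suffices in the exceptional case. If $2\leq m\leq d-2$, then $\cD\lesssim N^{m+1}\log N=o(N^d)$, and Theorem \ref{thm:main}(ii) applies. Networks of degree at most $1$ are affine.
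\end{proof}

\begin{remark}[Scalar activations]
Networks of fixed depth that alternate affine maps with scalar rational activations of bounded degree, as in \cite{boulle,tang}, have $\mathcal{O}(N^2)$ parameters. The proof of Theorem \ref{thm:main}(ii), cut at layer $0$, bounds their worst-case error from below by a multiple of $(N^2\log N)^{-(\beta-k)/d}$. For $L\geq3$ and $d\geq2$, every upper bound in Theorem \ref{thm:main} is smaller by a power of $N$. This is a comparison at equal width, and the multivariate neurons of \cite{hm} carry more coefficients.
\end{remark}

\begin{remark}[Size of the coefficients]
The limit in \eqref{eq:differences} and the penalty in Lemma \ref{lem:poly}(iii) lead to large coefficients, and we make no claim about numerical stability. The lower bounds hold for arbitrary real coefficients.
\end{remark}

\section{Conclusions}
We have determined the exponent of $\cC^k$-approximation of H\"older balls by rational neural networks for every fixed depth and degree. The exact order is known as well, uniformly in the degree, outside two exceptional cases at depth three. In those cases the denominators are quadratic, and we have only shown that the error lies between constant multiples of $(N^3\log N)^{-(\beta-k)/d}$ and $N^{-3(\beta-k)/d}$. Closing this gap remains open, as does the dependence of the constants on the depth.

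\end{document}
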